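\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}

\title{Agreeing on Individual Probabilities Without Communicating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties who disagree about individual probabilities can be brought to agreement if they exchange their models. We ask whether they can agree without ever meeting. Each party has a private prior over models, the two priors are within a factor $e^c$ of one another, and both parties see the same data. None of the models need be correct. In this setting Bayesian updating can leave the parties in disagreement at every sample size. We show that other updating rules make opinions merge \emph{whatever the truth is}. Given $n$ samples from any distribution, there is a rule with optimal accuracy whose forecasts under the two priors have mean squared difference $O(c/n)$, and this rate is optimal. It does not depend on how much data would be needed to learn a good model. Opinions can even be made to merge on \emph{every individual sequence} of $T$ examples, at rate $O(\log\log T/\log T)$. This slow rate is unavoidable up to the power of the logarithm: every rule with a minimal accuracy guarantee has disagreement $\Omega(1/\log^2 T)$ for $c=O(\log T)$, and $\Omega(1/\log^4 T)$ for $c=1$. So random sampling reduces the data needed for agreement exponentially.
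\end{abstract}

\section{Introduction}
Two hospitals use the same patient registry to estimate the probability that a new patient will have a stroke within five years. Two insurers use the same claims history to price the same driver. In each case the event will happen once or not at all, and no measurement will reveal who had the right number. We might still hope that the numbers agree, so that what happens to the patient or the driver does not depend on whose analyst was asked.

\citet{rtw} showed how to secure such agreement when the parties meet. If two models differ on many individuals, then those individuals form a reference class on which the data refute one of the models, and repairing the refuted model makes it more accurate. Repeating this step produces agreement from a number of samples that is independent of the complexity of the models. But each party must hand her model to the other, and the outcome binds only those who took part. Most pairs of forecasters never meet. If inter-subjective agreement is to make individual probabilities objective, it ought to hold between strangers.

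The classical result about strangers is the \emph{merging of opinions} theorem of \citet{bd}: Bayesians with mutually absolutely continuous priors come to make the same forecasts as they see the same data. Its conclusion holds with probability one \emph{under those priors}. It therefore reassures only someone who believes that the world was drawn from her prior, and for individual probabilities that belief cannot be checked. Without it, the choice of a prior is as troubling as the choice of a reference class \citep{hajek}. \citet{dawid} avoided the assumption by proving that any two computable and computably calibrated forecasters agree in the limit. His theorem has no finite sample content, and on some sequences no such forecaster exists \citep{oakes}.

This leaves a basic question. Is there a way of learning from a prior and data that is accurate, and under which parties with comparable priors agree, \emph{no matter what generated the data}? If so, how much data does it take?

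\subsection{Our Results}
Call two priors over models \emph{$c$-close} if they give every model weights that are within a factor $e^c$. Each party applies the same rule to the shared data and to her own prior, and knows nothing else about the other. We measure disagreement by the mean squared difference between their forecasts.

\begin{enumerate}
\item \textbf{With random sampling, opinions merge quickly} (Section \ref{sec:iid}). We give a deterministic rule whose expected Brier score from $n$ samples is within $O(\log(1/\pi(h))/n)$ of that of every model $h$, where $\pi$ is the party's own prior. This is the optimal order \citep{tsybakov}. For every distribution and every pair of $c$-close priors, its disagreement is $O((c+\log(1/\delta))/n)$ with probability $1-\delta$. No rule with this accuracy improves on the order $c/n$.

\item \textbf{Opinions can merge on every sequence} (Section \ref{sec:seq}). When $T$ examples are chosen arbitrarily and forecast one at a time, there is a deterministic no-regret rule with disagreement $O(\log\log T/\log T)$ on every sequence, for all $c\le\log^2T$.

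\item \textbf{Without random sampling, merging takes exponentially long} (Section \ref{sec:lower}). Suppose that a rule merely comes within $1/10$ of the Brier score of any model to which its prior gives weight $0.99$. Then on some sequence, two $O(\log T)$-close priors lead it to disagreement $\Omega(1/\log^2T)$. Even for $c=1$, guaranteeing disagreement $\gamma$ requires $T\ge\exp(\Omega(\gamma^{-1/4}))$.
\end{enumerate}

The lower bound uses a pair of priors neither of which is easy to describe in terms of the other. In Section \ref{sec:reflect} we show that parties who \emph{can} describe each other can keep their \emph{total} disagreement bounded on every infinite sequence.

\subsection{Discussion}
\paragraph{Is This Just Consistency?} Two consistent learners eventually approach the same best predictor, and so they eventually agree. The time this takes depends on the distribution and on how little prior weight the good models have, and it can be arbitrarily long. Our bounds involve neither quantity. The parties agree while both are still far from the best model, and they continue to agree as they learn.

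\paragraph{What Must the Parties Share?} They share the data, the rule, and a degree of open-mindedness: neither dismisses a model that the other takes seriously. The rule cannot simply discard the prior, since its accuracy is judged against that prior. Exchanging models is one way of making $c$ small. If each party puts weight $2/3$ on her own model and $1/3$ on her rival's, then $c=\log 2$. Our results show that a small $c$ is enough, however it came about.

\paragraph{What Is Promised to a Particular Individual?} As with reconciliation, the promise is that few individuals receive conflicting forecasts. It holds for each pair of priors, and the exceptional individuals can vary with the pair. It does not protect against a prior chosen to target a given person. Our concern is with data, and we make no claim that the rules are computationally efficient over large classes of models.

\subsection{Additional Related Work}
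Priors with bounded ratio are the density ratio classes of robust Bayesian analysis \citep{dh}. That posteriors can behave badly when the data are atypical for the prior is classical \citep{berk,df}. \citet{vovk08,vovk09} proves versions of merging that hold on individual sequences. They are conditional: two forecasters agree \emph{if} both survive suitable betting tests, or \emph{if} both lie in a benchmark class and nearly match a leading strategy for it. \citet{neth} discusses the limits of merging as an answer to the language dependence of Solomonoff prediction.

Among the successors of \citet{rtw}, the protocols of \citet{collina} work on arbitrary sequences but require communication about each example. \citet{eaton} obtain agreement without communication between two runs of the \emph{same} training procedure on independent samples. We hold the sample fixed and vary the inductive bias. We know of no earlier upper or lower bounds on the disagreement of non-communicating learners that are uniform over the data and depend on the priors only through their ratio.

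We borrow several techniques. The objective in Section \ref{sec:iid} modifies $Q$-aggregation \citep{drz,lr} in the entropic form studied by \citet{mvz}, who also treat a transductive setting. The passage from leave-one-out bounds to high probability bounds follows \citet{acsz}. Section \ref{sec:seq} combines the Prod and Fixed-Share updates \citep{cms,hw} with the midpoint argument used by \citet{vovk08} and \citet{eaton}. Averaging over geometrically spaced time scales appears in work on selective prediction and swap regret \citep{drucker,ddfg,pr}. The chain of doubts behind our lower bound is in the spirit of the electronic mail game \citep{rubinstein}. Section \ref{sec:reflect} uses opinion pooling \citep{degroot} and a self-referential class of forecasters, an idea used by \citet{ltf}.

\section{Basic Settings and Definitions}
An individual has features $x\in\cX$ and an outcome $y\in\{0,1\}$. A \emph{model} is a measurable function $h:\cX\to[0,1]$. We fix a countable collection $\cH$ of models. A \emph{prior} is a distribution $\pi\in\Delta\cH$, and for $w\in\Delta\cH$ we write $f_w=\sum_hw(h)h$. Logarithms are natural.

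\begin{definition}
Priors $\pi,\pi'$ are \emph{$c$-close} if $e^{-c}\pi(h)\le\pi'(h)\le e^c\pi(h)$ for all $h\in\cH$.
\end{definition}

\begin{definition}
For a distribution $\cD$ on $\cX\times\{0,1\}$, the \emph{Brier score} of $f$ and the \emph{disagreement} between $f$ and $f'$ are
$$B(f,\cD)=\E_{\cD}[(f(x)-y)^2],\qquad \|f-f'\|_\cD^2=\E_{\cD}[(f(x)-f'(x))^2].$$
We use the same notation for a finite list of points, identified with its empirical distribution.
\end{definition}

By Markov's inequality, disagreement at most $\alpha\epsilon^2$ implies that the models differ by more than $\epsilon$ on at most an $\alpha$ fraction of individuals. This is the notion of agreement used by \citet{rtw}. We will often use the following identity, valid for every number $z$:
\begin{equation}\label{eq:bv}
\sum_hw(h)(h(x)-z)^2=(f_w(x)-z)^2+\sum_hw(h)(h(x)-f_w(x))^2.
\end{equation}

The obvious rule is to forecast the Bayesian posterior mean. The next lemma, proved in Appendix \ref{app}, shows that it does not work.

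\begin{lemma}\label{lem:bayes}
There are two $(\log2)$-close priors, a distribution $\cD$, and a constant $\kappa>0$ such that for every $n\ge1$, the posterior mean forecasts after $n$ shared samples from $\cD$ have expected disagreement at least $\kappa$.
\end{lemma}

\section{A Merging Procedure}\label{sec:iid}
The trouble with Bayes' rule is that when two dissimilar models fit the data about equally well, the prior decides between them. We remove this sensitivity by rewarding a party for spreading her weight over models that disagree.

\begin{definition}
Fix a dataset $D_0$ of $m$ labelled examples. For a list $U$ of feature vectors, let $V_U(w)=\sum_hw(h)\|h-f_w\|_U^2$, and let $w^\pi(U)$ be the minimizer over $\Delta\cH$ of
$$J_U^\pi(w)=\sum_hw(h)B(h,D_0)-\frac12V_U(w)+\frac{21}{m}\KL(w\,\|\,\pi).$$
\end{definition}

Since $V_U(w)=\sum_hw(h)\|h\|_U^2-\|f_w\|_U^2$, the function $J_U^\pi(w)-\frac12\|f_w\|_U^2$ is strictly convex where it is finite. The sublevel sets of $J_U^\pi$ are compact in $\ell_1$. So the minimizer exists and is unique, and it does not depend on the order of $U$. We first show that the prior has little effect on its forecasts for the individuals in $U$.

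\begin{lemma}\label{lem:insample}
Let $\hat w=w^\pi(U)$. For every $w\in\Delta\cH$,
\begin{equation}\label{eq:sc}
J_U^\pi(w)\ge J_U^\pi(\hat w)+\tfrac12\|f_w-f_{\hat w}\|_U^2.
\end{equation}
If $\pi'$ is $c$-close to $\pi$ and $\hat w'=w^{\pi'}(U)$, then $\|f_{\hat w}-f_{\hat w'}\|_U^2\le42c/m$.
\end{lemma}
\begin{proof}
For $a\in(0,1)$, the convexity just noted gives
$$J_U^\pi(\hat w)\le J_U^\pi((1-a)\hat w+aw)\le(1-a)J_U^\pi(\hat w)+aJ_U^\pi(w)-\tfrac12a(1-a)\|f_w-f_{\hat w}\|_U^2.$$
Rearranging, dividing by $a$, and letting $a\to0$ proves \eqref{eq:sc}. Applying \eqref{eq:sc} under each prior and adding,
$$\|f_{\hat w}-f_{\hat w'}\|_U^2\le\big(J_U^\pi(\hat w')-J_U^{\pi'}(\hat w')\big)+\big(J_U^{\pi'}(\hat w)-J_U^\pi(\hat w)\big).$$
Replacing $\pi$ by $\pi'$ changes $\KL(w\|\pi)$ by at most $c$, so each bracket is at most $21c/m$.
\end{proof}

We need agreement on \emph{new} individuals. A uniform convergence argument would bring back a dependence on the complexity of the models. We avoid it by placing the individual to be forecast in $U$, which is possible because $U$ carries no labels.

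\begin{algorithm}[H]
\DontPrintSemicolon
Given $n=3m$ examples, let $D_0$ be the first $m$ and let $u_1,\ldots,u_{2m}$ be the features of the rest.\;
For $k=m+1,\ldots,2m$, define $g_k(x)=f_w(x)$, where $w=w^\pi(u_1,\ldots,u_{k-1},x)$.\;
Output $f^\pi=\frac1m\sum_{k=m+1}^{2m}g_k$.\;
\caption{Concur$(\pi,D)$}\label{alg:iid}
\end{algorithm}

\begin{theorem}\label{thm:iid}
Fix any distribution $\cD$ and any $c$-close priors $\pi,\pi'$. Let $f^\pi$ and $f^{\pi'}$ be the outputs of Algorithm \ref{alg:iid} on the same dataset $D\sim\cD^n$. Then:
\begin{enumerate}
\item For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\|f^\pi-f^{\pi'}\|_\cD^2\le\frac{504c+12\log(1/\delta)}{n}.$$
\item For every $h^*\in\cH$,
$$\E[B(f^\pi,\cD)]\le B(h^*,\cD)+\frac{63\log(1/\pi(h^*))}{n}.$$
\end{enumerate}
\end{theorem}

\begin{remark}
The algorithm does not know $c$. With $n=O((c+\log(1/\delta))/(\alpha\epsilon^2))$ samples, the parties agree to within $\epsilon$ on a $1-\alpha$ fraction of individuals. For constant $c$, this is the order of the data needed to estimate the outcome rate to within $\epsilon$ in one reference class of mass $\alpha$.
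\end{remark}

\begin{proof}
\emph{Agreement.} Condition on $D_0$, and write $g'_k$ for the functions computed from $\pi'$. Let $U_k=(u_1,\ldots,u_k)$ and $Z_k=(g_k(u_k)-g'_k(u_k))^2\in[0,1]$. Sums over $k$ run from $m+1$ to $2m$.

Condition on the unordered list $U_k$ and on $u_{k+1},\ldots,u_{2m}$. This fixes $w^\pi(U_k)$, $w^{\pi'}(U_k)$ and $Z_{k+1},\ldots,Z_{2m}$, and leaves $u_k$ uniform in $U_k$. By Lemma \ref{lem:insample}, the conditional mean of $Z_k$ is at most $42c/m$. Using $e^z\le1+2z$ on $[0,1]$ for $k=m+1,\ldots,2m$ in turn, we get $\E\exp(\sum_kZ_k)\le e^{84c}$.

If instead we condition on $u_1,\ldots,u_{k-1}$, the mean of $Z_k$ is $d_k=\|g_k-g'_k\|_\cD^2$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we get $\E\exp(\sum_k(d_k/2-Z_k))\le1$. By Cauchy--Schwarz, the two bounds give $\E\exp(\frac14\sum_kd_k)\le e^{42c}$. So with probability $1-\delta$ we have $\sum_kd_k\le168c+4\log(1/\delta)$. The first claim follows because $\|f^\pi-f^{\pi'}\|_\cD^2\le\frac1m\sum_kd_k$.

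\emph{Accuracy.} Fix $k$, let $U$ be $U_k$ together with its unused labels, and let $\hat w=w^\pi(U_k)$. By exchangeability, $\E B(g_k,\cD)=\E B(f_{\hat w},U)$. Write $\lambda=21$ and $\Delta_U(h)=B(h,U)-B(h^*,U)$, and define $\Delta_{D_0}$ likewise. Applying \eqref{eq:sc} to the point mass on $h^*$ gives
$$0\le\frac\lambda m\log\frac1{\pi(h^*)}-\sum_h\hat w(h)\Delta_{D_0}(h)+\frac12V_U(\hat w)-\frac12\|f_{\hat w}-h^*\|_U^2-\frac\lambda m\KL(\hat w\|\pi).$$
By \eqref{eq:bv}, we also have
$$B(f_{\hat w},U)-B(h^*,U)=\sum_h\hat w(h)\Delta_U(h)-V_U(\hat w),\qquad V_U(\hat w)+\|f_{\hat w}-h^*\|_U^2=\sum_h\hat w(h)\|h-h^*\|_U^2.$$
Put $\Xi(h)=\Delta_U(h)-\Delta_{D_0}(h)-\frac12\|h-h^*\|_U^2$. Combining the last two displays,
\begin{align*}
B(f_{\hat w},U)-B(h^*,U)-\frac\lambda m\log\frac1{\pi(h^*)}&\le\sum_h\hat w(h)\Xi(h)-\frac\lambda m\KL(\hat w\|\pi)\\
&\le\frac\lambda m\log\sum_h\pi(h)e^{m\Xi(h)/\lambda},
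\end{align*}
where the last step is the Gibbs variational inequality. By Jensen's inequality, the right side has expectation at most $0$ if $\E e^{m\Xi(h)/\lambda}\le1$ for each $h$.

To check this, take a single example $(x,y)\sim\cD$ and let $\xi=h(x)-h^*(x)$ and $\Delta=(h(x)-y)^2-(h^*(x)-y)^2$. Then $|\Delta|\le2|\xi|$ and $|\Delta-\xi^2/2|\le\frac52|\xi|$. Let $\mu=\E\Delta$, $\sigma^2=\E\xi^2$ and $a=m/(k\lambda)\le1/\lambda$. Using independence and $e^z\le1+z+z^2$ for $|z|\le1$,
\begin{align*}
\E e^{m\Xi(h)/\lambda}&=\big(\E e^{a(\Delta-\xi^2/2)}\big)^k\big(\E e^{-\Delta/\lambda}\big)^m\\
&\le\exp\left(\frac m\lambda\Big(\mu-\frac{\sigma^2}2+\frac{25\sigma^2}{4\lambda}\Big)+\frac m\lambda\Big(-\mu+\frac{4\sigma^2}{\lambda}\Big)\right)\le1.
\end{align*}
Hence $\E B(g_k,\cD)\le B(h^*,\cD)+\frac{21}m\log(1/\pi(h^*))$. By convexity the same holds for $f^\pi$.
\end{proof}

Once $c$ exceeds a constant, no equally accurate rule merges at a faster order. The proof is in Appendix \ref{app}.

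\begin{theorem}\label{thm:tight}
Suppose that a rule using $n$ samples satisfies
$$\E B(f^\pi,\cD)\le B(h,\cD)+C\,\frac{1+\log(1/\pi(h))}{n}$$
for all finite $\cH$ and all $\pi$, $\cD$ and $h$. Then for every $c\in[3,n]$ there are $c$-close priors and a distribution for which
$$\E\|f^\pi-f^{\pi'}\|_\cD^2\ge\frac{c-1}{128n}-\frac{2C}n.$$
\end{theorem}

\section{Merging on Every Sequence}\label{sec:seq}
The proof of Theorem \ref{thm:iid} uses the fact that the next individual is exchangeable with earlier ones. This is false of tomorrow's weather, and we now do without it. In each round $t=1,\ldots,T$, a party sees $x_t$, makes a forecast $p_t\in[0,1]$, and then sees $y_t$. The sequence is arbitrary. We write
$$B(p)=\frac1T\sum_t(p_t-y_t)^2,\qquad\|p-p'\|_T^2=\frac1T\sum_t(p_t-p'_t)^2,$$
and identify a model $h$ with its forecasts $h_t=h(x_t)$.

Our building block is a standard update. Given a countable set of advisers $a$ with forecasts $a_t\in[0,1]$, a distribution $w_1$ over them, and parameters $\eta\in(0,\frac12]$ and $\beta\in[0,1)$, let
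\begin{equation}\label{eq:update}
\begin{gathered}
p_t=\sum_aw_t(a)a_t,\qquad r_t(a)=(a_t-p_t)(y_t-p_t),\\
w_{t+1}(a)=(1-\beta)w_t(a)(1+\eta r_t(a))+\beta w_1(a).
\end{gathered}
\end{equation}
Each $w_t$ is a distribution because $\sum_aw_t(a)r_t(a)=0$. The quantity $r_t$ controls regret through the identity
\begin{equation}\label{eq:regret}
(p_t-y_t)^2-(a_t-y_t)^2=2r_t(a)-(a_t-p_t)^2.
\end{equation}

\begin{lemma}\label{lem:prod}
For every adviser $a$ and every interval $I$ of rounds beginning at $t_0$,
$$\sum_{t\in I}r_t(a)\le\frac1\eta\log\frac1{w_{t_0}(a)(1-\beta)^{|I|}}+\eta\sum_{t\in I}(a_t-p_t)^2.$$
\end{lemma}
\begin{proof}
The weight of $a$ after $I$ is at most $1$ and at least $w_{t_0}(a)(1-\beta)^{|I|}\prod_{t\in I}(1+\eta r_t(a))$. Take logarithms, and use $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$ together with $r_t(a)^2\le(a_t-p_t)^2$.
\end{proof}

Suppose that two parties run this update with the same learning rate and disagree. Then the average of their forecasts beats their average score, and it is a mixture of models whose weights move at a limited speed. So disagreement shows that faster moving mixtures score better than slower ones. Scores are bounded, so this cannot happen at many speeds, and we simply average over speeds.

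\begin{algorithm}[H]
\DontPrintSemicolon
Let $G=\ell s+\log(T+1)+2$ and $K=\lceil\ell^2G\rceil$.\;
For $j\ge0$, let $\cH_j$ consist of the constant model $1/2$ and all $h$ with $\pi(h)\ge e^{-js}$.\;
For each $j=1,\ldots,\ell$, run update \eqref{eq:update} on $\cH_j$ with $w_1$ uniform, $\eta_j=K^{j-\ell}/\ell$ and $\beta=1/(T+1)$. Call its forecasts $p_t^j$.\;
In round $t$, forecast $p_t=\frac1\ell\sum_{j=1}^\ell p_t^j$.\;
\caption{Sequential-Concur$(\pi,T,s,\ell)$}\label{alg:seq}
\end{algorithm}

\begin{theorem}\label{thm:seq}
Fix $s>0$ and an integer $\ell\ge2$ with $K^\ell\le T$. Let $p$ and $p'$ be the forecasts of Algorithm \ref{alg:seq} under $s$-close priors $\pi$ and $\pi'$. On every sequence:
\begin{enumerate}
\item $\|p-p'\|_T^2\le38/\ell$.
\item For every $h$ with $\pi(h)\ge e^{-s}$ and every interval $I$, $\ \sum_{t\in I}\big((p_t-y_t)^2-(h_t-y_t)^2\big)\le K^\ell$.
\end{enumerate}
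\end{theorem}

\begin{remark}
For large $T$, take $s=\log^2T$ and the largest $\ell$ with $K^\ell\le\sqrt T$. Then $K=O(\log^5T)$. So $B(p)\le B(h)+1/\sqrt T$ for all such $h$, and the disagreement is $O(\log\log T/\log T)$.
\end{remark}

\begin{proof}
In each run we have $|\cH_j|\le2e^{\ell s}$, every weight is always at least $\beta/|\cH_j|$, and $(1-\beta)^T\ge1/e$. So Lemma \ref{lem:prod} gives, for run $j$, every $h\in\cH_j$ and every interval $I$,
\begin{equation}\label{eq:interval}
\sum_{t\in I}r_t(h)\le\frac G{\eta_j}+\eta_j\sum_{t\in I}(h_t-p^j_t)^2.
\end{equation}
By \eqref{eq:regret} and $\eta_j\le\frac12$, the regret of run $j$ to $h$ on $I$ is at most $2G/\eta_j\le2G\ell K^{\ell-1}\le K^\ell$. The second claim follows by convexity.

For $j=0,\ldots,\ell+1$, cut time into consecutive \emph{$j$-blocks} of length $L_j=K^{\ell+1-j}$, the last of which may be shorter. Let $\cK_j$ be the set of forecast sequences that follow a fixed mixture of $\cH_j$ within each $j$-block, and let $R_j=\min_{q\in\cK_j}B(q)$. The sets $\cK_j$ are convex and increasing in $j$, and $0\le R_j\le\frac14$. Write $\cH'_j$ and $p'^j$ for the sets and runs of the second party. Closeness of the priors gives $\cH_{j-1}\subseteq\cH'_j\subseteq\cH_{j+1}$. Fix $1\le j\le\ell$.

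\emph{Both runs nearly match $\cK_{j-1}$.} On each $j$-block, a sequence $q\in\cK_{j-1}$ is a fixed mixture of models available to run $j$ of either party. There are at most $2T/L_j$ such blocks. Averaging \eqref{eq:interval} over the mixture, summing over blocks, and using \eqref{eq:regret},
$$\max\{B(p^j),B(p'^j)\}\le R_{j-1}+\frac{4G}{\eta_jL_j}+2\eta_j\le R_{j-1}+\frac6\ell.$$

\emph{Both runs nearly belong to $\cK_{j+1}$.} Since $\beta\le\eta_j$, the weights move by at most $\eta_j+2\beta\le3\eta_j$ in $\ell_1$ per round, and so by at most $3\eta_jL_{j+1}=3/\ell$ within a $(j+1)$-block. Freezing them at the start of each such block changes each forecast by at most $3/(2\ell)$, and for either party it gives a member of $\cK_{j+1}$. Since $\cK_{j+1}$ is convex and squared error is $2$-Lipschitz on $[0,1]$,
$$B\big(\tfrac12(p^j+p'^j)\big)\ge R_{j+1}-\frac3\ell.$$

By \eqref{eq:bv}, these two bounds imply
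$$\tfrac14\|p^j-p'^j\|_T^2=\tfrac12B(p^j)+\tfrac12B(p'^j)-B\big(\tfrac12(p^j+p'^j)\big)\le R_{j-1}-R_{j+1}+\frac9\ell.$$
Averaging over $j$, the differences telescope, and $\|p-p'\|_T^2\le\frac4\ell(R_0+R_1)+\frac{36}\ell\le\frac{38}\ell$.
\end{proof}

In particular, there is a merging of opinions theorem with no exceptional sequences.

\begin{corollary}
There is a deterministic rule with the following property. On every infinite sequence, for all priors $\pi,\pi'$ that are $c$-close for some finite $c$, and for every $h$ with $\pi(h)>0$,
$$\lim_{T\to\infty}\|p-p'\|_T^2=0\qquad\text{and}\qquad\limsup_{T\to\infty}\big(B(p)-B(h)\big)\le0.$$
\end{corollary}
\begin{proof}
Restart Algorithm \ref{alg:seq} on epochs of length $2^k$, with $s=k$ and $\ell=\lfloor\sqrt k\rfloor$. Then $K^\ell=2^{o(k)}$. Forecast $1/2$ in the finitely many epochs where these parameters are inadmissible. Once $k\ge\max\{c,\log(1/\pi(h))\}$, any initial part of epoch $k$ contributes at most $o(2^k)$ to the total disagreement and to the total regret.
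\end{proof}

\section{Data Requirements Without Random Sampling}\label{sec:lower}
For accuracy alone, arbitrary sequences are no harder than random samples: Lemma \ref{lem:prod} with $w_1=\pi$, $\beta=0$ and $\eta=\frac12$ gives average regret $O(\log(1/\pi(h))/T)$. One might therefore suspect that the slow rate of Theorem \ref{thm:seq} is a defect of the algorithm. We show that every rule shares it, up to the power of the logarithm.

We take $\cH$ finite and $\cX=[0,1]^\cH$ with $h(x)=x(h)$, so that $x_t$ simply lists the forecasts of the models. A \emph{rule} is any map from $(\pi,x_1,y_1,\ldots,x_{t-1},y_{t-1},x_t)$ to $p_t\in[0,1]$, defined for every finite $\cH$.

\begin{definition}
A rule is \emph{minimally accurate} at horizon $T$ if $B(p)\le B(h)+\frac1{10}$ on every sequence of length $T$ whenever $\pi(h)\ge0.99$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $T=2^\ell$ with $\ell\ge1$, and let $c_T=5\log T+9$. For every rule that is minimally accurate at horizon $T$:
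\begin{enumerate}
\item There are $c_T$-close priors and a sequence on which $\|p-p'\|_T^2\ge\dfrac1{50000\,\ell^2}$.
\item For every $c\in(0,c_T]$ there are $c$-close priors and a sequence on which $\|p-p'\|_T^2=\Omega(c^2/\ell^4)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Shared randomness does not help. If a randomized rule has accuracy and agreement guarantees in expectation, then by convexity its mean forecast has the same guarantees.
\end{remark}

Here is the idea. In each round a \emph{tip} about the outcome arrives from a random \emph{source}. The sources form $\ell+1$ layers. A party's favorite model follows tips from the top layer, so she must give them weight. The other party's prior may exchange the roles of sources in adjacent layers, and it may reverse the meaning of a tip from the bottom layer. Exchanges in deeper layers last for shorter windows of time, and each is revealed only when its window has ended. So there is no layer at which a party can safely stop trusting the tips. The best she can do is to let her trust fade by $1/\ell$ per layer, at a cost of $1/\ell^2$. The main difficulty is to realize all of the exchanges at once with a small ratio between the priors.

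\paragraph{Sources and windows.} Let $V_0,\ldots,V_\ell$ be disjoint sets of sources, with $|V_0|=30\ell$ and $|V_j|=2$ for $j\ge1$. A \emph{signal} is a pair $(b,v)$ consisting of a tip $b\in\{0,1\}$ and a source $v$. The set $\Omega$ of signals has size $64\ell$.

For $j<\ell$, a \emph{switch of level $j$} is specified by $u\in V_j$ and $v\in V_{j+1}$. It is the permutation of $\Omega$ that exchanges $(b,u)$ with $(b,v)$ for both values of $b$. A switch of level $\ell$ is specified by $u\in V_\ell$ and exchanges $(0,u)$ with $(1,u)$. Switches are involutions. We call two switches \emph{disjoint} if they involve no common source, in which case they commute.

The \emph{windows of level $j$} are the $2^j$ dyadic intervals of length $2^{\ell-j}$ that partition $\{1,\ldots,T\}$. A window of level $j<\ell$ has two \emph{children} of level $j+1$.

\paragraph{The models and the first prior.} A \emph{script} is a sequence $\phi=(\phi_1,\ldots,\phi_T)$ of functions $\phi_t:\Omega\to\{0,\frac12,1\}$. The \emph{favorite} script $\phi^*$ has $\phi^*_t(b,v)=b$ for $v\in V_0$, and $\phi_t^*(b,v)=\frac12$ otherwise.

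A \emph{move} is specified by a time $d$, a subset of the windows containing $d$, and a switch of the matching level for each chosen window, with these switches pairwise disjoint. It replaces each $\phi_t$ by $\phi_t\circ\rho_t$, where $\rho_t$ is the product of the switches of the chosen windows that contain $t$. Moves are involutions on scripts, and their number is at most $T(60\ell+1)5^\ell\le N:=32T^5$.

We index $\cH$ by the scripts reachable from $\phi^*$ by moves. Let $|\phi|$ be the least number of moves needed to reach $\phi$, and set
$$\pi(\phi)\propto(101N)^{-|\phi|}.$$
The normalizing sum is at most $\sum_{k\ge0}101^{-k}=1.01$, so $\pi(\phi^*)\ge0.99$. A single move changes $\pi(\phi)$ by a factor of at most $101N\le e^{c_T}$.

\paragraph{The sequence.} Independently for each window $I$, draw a uniformly random switch $\tau_I$ of its level, and denote its sources by $u_I$ and (if the level is less than $\ell$) $v_I$. Let $M=(\tau_I)_I$, and let $M_{<t}$ consist of the switches of windows that end before time $t$. Independently, draw signals $\omega_1,\ldots,\omega_T$ uniformly from $\Omega$.

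A script $\phi$ \emph{notices} a window $I$ if $\phi_t\circ\tau_I\ne\phi_t$ for some $t\in I$. Let $d(\phi)$ be the earliest time at which a window noticed by $\phi$ ends, or $T$ if there is none. Each model follows its script up to that time and then retires:
$$x_t^\omega(\phi)=\begin{cases}\phi_t(\omega_t)&t\le d(\phi)\\1/2&t>d(\phi),\end{cases}\qquad
y_t^\omega=\begin{cases}0&\text{if the source of $\omega_t$ is $u_{\{t\}}$}\\\text{the tip of $\omega_t$}&\text{otherwise.}\end{cases}$$
Everything that a party has observed when she forecasts in round $t$ is a function of $M_{<t}$ and $\omega_1,\ldots,\omega_t$. The favorite notices no window of positive level, so $d(\phi^*)=T$.

\paragraph{The second prior.} Call a window $I$ \emph{active} if it has level $\ell$, or if $v_I\ne u_J$ for both of its children $J$. Switches whose levels differ by two or more are always disjoint. Therefore:
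\begin{equation}\label{eq:disjoint}
\text{if $I$ is active and $J\subsetneq I$, then $\tau_I$ and $\tau_J$ are disjoint.}
\end{equation}
In particular, the switches of the active windows containing a time $t$ are pairwise disjoint. Let $\sigma_t$ be their product, and let $\omega'_t=\sigma_t(\omega_t)$. Let $\Psi\phi$ be the result of applying to $\phi$ the move given by the time $d(\phi)$, the active windows containing it, and their switches $\tau_I$. The next lemma says that one move per model suffices to simulate every active switch.

\begin{lemma}\label{lem:relabel}
For every $M$, the map $\Psi$ is an involution of $\cH$, and $\pi'=\pi\circ\Psi$ is a prior that is $c_T$-close to $\pi$. For all $\omega$, $t$ and $\phi$, we have $x_t^\omega(\Psi\phi)=x_t^{\omega'}(\phi)$ and $y_t^\omega=y_t^{\omega'}$.
\end{lemma}
\begin{proof}
Let $d=d(\phi)$ and write $(\Psi\phi)_t=\phi_t\circ\rho_t$. We first show that $d(\Psi\phi)=d$. We use the fact that if a permutation $\rho$ commutes with $\tau$, then $\phi_t\circ\rho$ is invariant under $\tau$ exactly when $\phi_t$ is.

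Let $J$ be a window that ends before $d$, and let $t\in J$. Every window containing both $t$ and $d$ strictly contains $J$, so $\rho_t$ commutes with $\tau_J$ by \eqref{eq:disjoint}. Since $\phi$ does not notice $J$, neither does $\Psi\phi$. Hence $d(\Psi\phi)\ge d$, which settles the case $d=T$.

If $d<T$, let $J$ be the smallest window that ends at $d$ and is noticed by $\phi$, and let $t\in J$. A factor of $\rho_t$ that comes from a window $I\subsetneq J$ leaves $\phi_t$ unchanged, because $I$ also ends at $d$ and $J$ is minimal. The factors commute, so we may delete all such factors. The remaining ones come from active windows $I\supseteq J$, and they commute with $\tau_J$. So $\Psi\phi$ notices $J$, and $d(\Psi\phi)=d$.

It follows that $\Psi$ applies the same move to $\Psi\phi$ as to $\phi$, and so it is an involution. Since $\phi$ and $\Psi\phi$ are one move apart, $\pi'$ is $c_T$-close to $\pi$.

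For $t>d$, both $x_t^\omega(\Psi\phi)$ and $x_t^{\omega'}(\phi)$ equal $1/2$. For $t\le d$, the factors of $\sigma_t$ that are missing from $\rho_t$ come from windows that end before $d$. These windows are not noticed by $\phi$, so $\phi_t\circ\rho_t=\phi_t\circ\sigma_t$, as required.

Finally, the window $\{t\}$ is active. So $\sigma_t$ maps the signals with source $u_{\{t\}}$ to one another, and it preserves the tip of every other signal. Hence $y_t^\omega=y_t^{\omega'}$.
\end{proof}

Next we show that the past never reveals a safe place to stop trusting the tips.

\begin{lemma}\label{lem:path}
Fix $t$ and a value of $M_{<t}$. For any $F:\Omega\to[0,1]$, let $g_b$ be the average of $F(b,v)$ over $v\in V_0$. Then
$$\E\big[(F(\omega_t)-F(\omega'_t))^2\,\big|\,M_{<t}\big]\ge\frac{(g_1-g_0)^2}{3072\,\ell^2}.$$
\end{lemma}
\begin{proof}
For $j<\ell$, let $I_j$ be the window of level $j$ that contains $t$. At most one child $J$ of $I_j$ ends before $t$. Choose $a_{j+1}\in V_{j+1}$, taking it different from $u_J$ if there is such a child. The switches of $I_j$ and of its unfinished children are independent of $M_{<t}$. So for each $u\in V_j$, the conditional probability that $(u_{I_j},v_{I_j})=(u,a_{j+1})$ and $I_j$ is active is at least $\frac1{2|V_j|}\cdot\frac14$. In that event $\sigma_t(b,u)=(b,a_{j+1})$. Similarly, $\sigma_t(1,a_\ell)=(0,a_\ell)$ with probability $\frac12$.

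The signal $\omega_t$ is uniform and independent of $M$. Keeping only these transitions, and applying Jensen's inequality to the average over $u\in V_0$, the expectation is at least
$$\frac1{64\ell}\cdot\frac1{16}\left[\sum_{b}(g_b-F(b,a_1))^2+\sum_b\sum_{j=1}^{\ell-1}(F(b,a_j)-F(b,a_{j+1}))^2+(F(1,a_\ell)-F(0,a_\ell))^2\right].$$
The $2\ell+1\le3\ell$ differences in the bracket form a path from $g_1$ to $g_0$. By Cauchy--Schwarz, the bracket is at least $(g_1-g_0)^2/(3\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that the rule is unchanged when the same permutation of $\cH$ is applied to the prior and to every $x_t$. Indeed, we can average the rule over all such permutations. By convexity the average is minimally accurate, and its disagreement on any instance is at most that of the original rule on some relabelled instance.

Run the rule on $(x^\omega,y^\omega)$ with the priors $\pi$ and $\pi'$. The prior $\pi$ does not depend on $M$, so $p_t=P_t(M_{<t},\omega_1,\ldots,\omega_t)$ for some function $P_t$. Relabelling by $\Psi$ and applying Lemma \ref{lem:relabel} shows that $p'_t=P_t(M_{<t},\omega'_1,\ldots,\omega'_t)$ for the \emph{same} function.

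Let $F_t(z)$ be the average of $P_t(M_{<t},\omega_1,\ldots,\omega_{t-1},z)$ over uniformly random $\omega_1,\ldots,\omega_{t-1}$. This function is determined by $M_{<t}$. Define $g_{t,0}$ and $g_{t,1}$ from $F_t$ as in Lemma \ref{lem:path}, and let $\Gamma=\frac1T\sum_t\E[g_{t,1}-g_{t,0}]$. Given $M$ and $\omega_t$, both $(\omega_1,\ldots,\omega_{t-1})$ and $(\omega'_1,\ldots,\omega'_{t-1})$ are uniform, so the conditional mean of $p_t-p'_t$ is $F_t(\omega_t)-F_t(\omega'_t)$. By Jensen's inequality and Lemma \ref{lem:path},
\begin{equation}\label{eq:gamma}
\E\|p-p'\|_T^2\ge\frac{\Gamma^2}{3072\,\ell^2}.
\end{equation}

It remains to bound $\Gamma$ from below. With probability $15/16$ the source lies in $V_0$, and then the outcome equals the tip. Hence $\E B(\phi^*)=\frac1{16}\cdot\frac14=\frac1{64}$, while Jensen's inequality gives
$$\E B(p)\ge\frac{15}{16}\cdot\frac1T\sum_t\E\frac{g_{t,0}^2+(1-g_{t,1})^2}2\ge\frac{15}{64}(1-\Gamma)^2.$$
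Minimal accuracy now yields $\frac{15}{64}(1-\Gamma)^2\le\frac1{64}+\frac1{10}$, and so $\Gamma\ge\frac14$. By \eqref{eq:gamma}, some realization of $(M,\omega)$ has disagreement at least $1/(49152\,\ell^2)$. This proves the first claim.

For the second, take the priors and sequence from the first claim, let $k=\lceil2c_T/c\rceil$, and let $\pi_i\propto\pi^{1-i/k}(\pi')^{i/k}$ for $i=0,\ldots,k$. Consecutive priors are $(2c_T/k)$-close, and hence $c$-close. By the triangle inequality for $\|\cdot\|_T$, some consecutive pair has disagreement at least $1/(50000\,\ell^2k^2)=\Omega(c^2/\ell^4)$.
\end{proof}

\section{Parties Who Can Describe Each Other}\label{sec:reflect}
In the construction above, the second prior encodes a switch for every window, and the first party has no way to guess it. We now suppose instead that each party gives some weight to the other's way of reasoning.

\begin{definition}
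A \emph{community} is a set $\cU$ of types. Each type $u$ has a countably supported prior $\pi_u$ on $\cH\cup\cU$ with $\pi_u(\cH)\ge\frac12$.
\end{definition}

\begin{theorem}\label{thm:reflect}
There is a deterministic rule whose forecasts $p^u_t$ for type $u$ depend only on the data and on the priors of the types reachable from $u$ through supports, such that on every infinite sequence and for all $u,v\in\cU$:
\begin{enumerate}
\item $\sum_{t=1}^\infty(p_t^u-p_t^v)^2\le8\log\dfrac1{\pi_u(v)\pi_v(u)}$.
\item For all $T$ and $h\in\cH$, $\ \sum_{t\le T}\big((p^u_t-y_t)^2-(h_t-y_t)^2\big)\le8\log\dfrac1{\pi_u(h)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each type $u$ runs update \eqref{eq:update} with $w^u_1=\pi_u$, $\eta=\frac14$ and $\beta=0$, treating both models and types as advisers. In round $t$ the forecasts must then solve
$$p_t^u=\sum_hw_t^u(h)h_t+\sum_vw_t^u(v)p_t^v\qquad(u\in\cU).$$
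Since $w^u_t(\cH)\ge\frac12(\frac34)^{t-1}$ for every $u$, the right side is a contraction of $[0,1]^\cU$ in the supremum norm. So there is a unique solution, and $p_t^u$ is determined by the equations of the types reachable from $u$.

The second claim follows from Lemma \ref{lem:prod} and \eqref{eq:regret}. For the first, observe that the outcome cancels when the two types assess each other:
$$r_t^u(v)+r_t^v(u)=(p_t^v-p_t^u)(y_t-p_t^u)+(p_t^u-p_t^v)(y_t-p_t^v)=(p_t^u-p_t^v)^2.$$
Adding the two instances of Lemma \ref{lem:prod} gives, for every $T$,
$$\sum_{t\le T}(p_t^u-p_t^v)^2\le4\log\frac1{\pi_u(v)\pi_v(u)}+\frac12\sum_{t\le T}(p_t^u-p_t^v)^2.$$
Rearranging proves the claim.
\end{proof}

\begin{remark}
This gives an analogue for forecasts of the invariance theorem for Kolmogorov complexity. Let a \emph{language} $L$ be a map from binary strings to $\cH$, and write $L_q(z)=L(qz)$ for the language implemented by the interpreter $q$. Take languages as types. For each string $q$, let $L$ place weight $4^{-|q|-1}$ on the model $L(q)$ and the same weight on the type $L_q$. If $L'=L_q$ and $L=L'_{q'}$, then the total squared disagreement between $L$ and $L'$ is at most $12(|q|+|q'|+2)$ on every sequence. Each language has total regret $O(|z|+1)$ to the model that it describes by $z$.
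\end{remark}

\section{Conclusion}
Agreement about individual probabilities does not require that the parties meet, or that either of them be right. Comparable priors and shared data suffice, provided that the parties replace Bayes' rule by a rule designed for the purpose. How the data were collected determines how long this takes. For constant $c$, disagreement $\gamma$ is reached from $O(1/\gamma)$ random samples, while arbitrary sequences require $\exp(\gamma^{-\Theta(1)})$ rounds. We have not determined the exact exponent. For $c$ between $5\log T+9$ and $\log^2T$, the optimal disagreement lies between orders $1/\log^2T$ and $\log\log T/\log T$.

\appendix
\section{Missing Proofs From Sections 2 and \ref{sec:iid}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:bayes}]
Let $x=(x(1),x(2),\ldots)$ and $y$ consist of independent fair bits, and let $h_j(x)=x(j)$. Let $\pi(h_j)\propto j^{-2}$, and obtain $\pi'$ by doubling the weights of the odd indices and renormalizing. After $n$ samples, each posterior is the prior conditioned on the \emph{survivors}, the models that have made no error. Models survive independently with probability $1/N$, where $N=2^n$.

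With probability at least $1/4$ there is no survivor in $[1,N]$. With probability at least $(1-1/e)^2$ there are both an odd and an even survivor in $(N,3N]$. The sum of $j^{-2}$ over survivors $j>N$ has mean at most $N^{-2}$, so it exceeds $5N^{-2}$ with probability at most $1/5$. The first event is independent of the other two. Hence with probability at least $\frac14((1-1/e)^2-\frac15)>0.04$, the posterior $w$ of $\pi$ gives weight at least $1/45$ to some odd index and to some even index $j$.

In that event the posterior $w'$ of $\pi'$ has $w'(h_j)\le w(h_j)/(1+1/45)$, so $w(h_j)-w'(h_j)\ge1/(45\cdot46)$. The claim follows because $\|f_w-f_{w'}\|_\cD^2=\frac14\sum_i(w(h_i)-w'(h_i))^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Let $N=\lfloor e^c\rfloor\ge16$ and $\gamma^2=\log N/(16n)\le1/16$. Let $x$ be uniform on $\{-1,1\}^N$, let $h_i(x)=\frac12+\gamma x(i)$, and let $\cD_i$ be the distribution with $\Pr[y=1\mid x]=h_i(x)$. Let $\pi$ be uniform. All norms below are taken under the common distribution of $x$.

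The relative entropy of $\cD_i$ from the distribution with fair labels is at most $4\gamma^2$. So for uniformly random $i$, the mutual information between $i$ and the sample is at most $4n\gamma^2=\frac14\log N$. By Fano's inequality, every estimator of $i$ errs with probability at least $1-\frac14-\frac{\log2}{\log N}\ge\frac12$. Since $\|h_i-h_j\|^2=2\gamma^2$ for $i\ne j$, the model nearest to $f^\pi$ is $h_i$ whenever $\|f^\pi-h_i\|^2<\gamma^2/2$. Hence there is an $i$ for which $\E\|f^\pi-h_i\|^2\ge\gamma^2/4$ under $\cD_i$.

Let $\pi'$ be the equal mixture of $\pi$ and the point mass on $h_i$. It is $c$-close to $\pi$, and the accuracy guarantee gives $\E\|f^{\pi'}-h_i\|^2=\E B(f^{\pi'},\cD_i)-B(h_i,\cD_i)\le2C/n$. Since $\log N\ge c-1$,
$$\E\|f^\pi-f^{\pi'}\|^2\ge\frac12\E\|f^\pi-h_i\|^2-\E\|f^{\pi'}-h_i\|^2\ge\frac{c-1}{128n}-\frac{2C}n.$$
\end{proof}

\end{document}
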